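# Distributed Model Predictive Control for Heterogeneous Platoons: An Optimal Weight Threshold, Packet Loss, and Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed model predictive control (DMPC) algorithm of Shaham and Padır for platoons with affine spacing policies. The leader travels at constant speed, and the local problems are assumed feasible during a finite start-up phase. For norm costs, their stability condition is weakened to $\rho\le1$, where $\rho$ is a nonlinear spectral radius of the cost weights. This gives asymptotic stability, and $\rho<1$ gives exponential stability. Both results allow arbitrary delays and packet losses, provided every link keeps delivering newer plans. The threshold is optimal: every $\rho>1$ is attained by a nonconvergent platoon with constant time headway and a weighted $\ell_1$ cost. For constant distance spacing, $\rho\le1$ is necessary and sufficient for given weights to ensure convergence for all linear agents, norms and horizons. For the quadratic cost, whose stability was left open, an explicit sufficient condition for exponential stability is given on every topology rooted at the leader.

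## I. INTRODUCTION

Vehicles in a platoon can follow each other closely only if their controllers are known to restore the formation after a disturbance. DMPC suits this task because it respects actuator limits and uses the planned motion of neighboring vehicles. In its simplest form, each vehicle solves one convex problem per timestep and transmits the resulting plan. Vehicle $i$ places a weight $q_{ii}$ on keeping its previous plan and a weight $q_{ij}$ on tracking the plan of neighbor $j$.

The exchange of plans was analyzed in [2], where a compatibility constraint limits how far a plan may change. For platoons, conditions on the weights were derived in [3] and extended to unidirectional topologies in [4]. Related conditions cover graphs with a spanning tree [5] and switching topologies [6]. Recent schemes obtain guarantees by changing the controller, for example through small-gain terminal constraints [7] or iterative optimization within each timestep [8].

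The closest work is that of Shaham and Padır [1]. They allow constant distance headway (CDH), constant time headway (CTH), and any topology in which each follower hears a preceding vehicle. This includes the predecessor following (PF) and bidirectional (BD) topologies. Their main theorem gives asymptotic stability, for norm costs and lossless communication, when

$$q_{ii}\ge\sum_{j\in\mathcal S_i}q_{ji}\quad\text{for every follower }i,\tag{1}$$

where $\mathcal S_i$ is the set of followers that hear $i$. They leave packet loss open. Stability with the quadratic cost is reported as unresolved in both [1] and [9].

This paper improves the guarantee for the same controller, assuming a constant-speed leader and a feasible start-up. For norm costs, Theorem 2 replaces (1) by a weaker condition, tolerates packet loss on links that never fail permanently, and gives an exponential rate when the condition is strict. The condition holds for all positive weights on acyclic topologies. Theorem 3 gives finite-time convergence under the same condition for CDH and $\ell_p$ costs with $p<\infty$. Theorem 4 treats the quadratic cost under a separate condition. Theorems 5 and 6 give two worst-case senses in which the condition of Theorem 2 cannot be improved.

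## II. PLATOON MODELING

### A. Vehicle Dynamics

Vehicle $0$ is a leader with constant velocity $v_0$. Follower $i\in\{1,\dots,N\}$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, and the dynamics used in [1]:

$$x_i(t+1)=\begin{bmatrix}1&\Delta t&0\\0&1&\Delta t\\0&0&1-\Delta t/\tau_i\end{bmatrix}x_i(t)+\begin{bmatrix}0\\0\\-1/\tau_i\end{bmatrix}u_i(t).\tag{2}$$

The input lies in a closed interval $\mathcal U_i$, possibly unbounded, with $0$ in its interior.

Positions parametrize the trajectories of (2). The state $x_i(k)$ and the triple $p_i(k),p_i(k+1),p_i(k+2)$ determine each other linearly. The next position $p_i(k+3)$ can be assigned freely, and $u_i(k)$ is a linear function of these four positions.

### B. Communication Topology

Let $\mathcal I_i$ be the set of vehicles that $i$ hears, and let $\mathcal R_i=\mathcal I_i\setminus\{0\}$. The terminal constraint uses subsets $\mathcal I_{i,\rm pre}\subseteq\mathcal I_i$. At time $t$, the newest plan that $i$ has received from $j$ has number $\sigma_{ij}(t)\in\{0,\dots,t-1\}$. The following is assumed throughout.

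**Assumption 1.** Each $\mathcal I_{i,\rm pre}$ is nonempty, and the links $j\to i$ with $j\in\mathcal I_{i,\rm pre}$ form no directed cycle. On every link, $\sigma_{ij}(t)$ is nondecreasing and tends to infinity.

Such subsets exist whenever the graph has a spanning tree rooted at the leader. The setting of [1] is $\mathcal I_{i,\rm pre}=\{j\in\mathcal I_i:j<i\}$ with *lossless* communication, meaning $\sigma_{ij}(t)=t-1$.

### C. Platooning Control Objective

At common speed $v$, vehicle $i$ should trail the leader by $d_i(v)=h_iv+\delta_i$, with $d_0=0$. CDH is the case in which all $h_i$ vanish, and a uniform time headway $\delta_h$ gives $h_i=i\delta_h$. Define

$$e_i=y_i-(p_0-d_i(v_0),\,v_0),\qquad \tilde x_i=(e_i,a_i).$$

The error $\tilde x_i$ also obeys (2), and the objective is $\tilde x_i(t)\to0$. The tracking error of [1] becomes

$$y_i-y_j+\big(d_i(v_i)-d_j(v_i),\,0\big)=T_{ij}e_i-e_j,\qquad T_{ij}=\begin{bmatrix}1&h_{ij}\\0&1\end{bmatrix},\tag{3}$$

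where $h_{ij}=h_i-h_j$ and $e_0=0$.

## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM

We write the algorithm of [1] in error coordinates and absolute time. Fix a horizon $H\ge3$, positive weights $q_{ii},q_{ij},r_i$, and a norm $\|\cdot\|$ on $\mathbb R^2$. Let $\kappa_{ij}\ge1$ be the induced norm of $T_{ij}$.

Plan $t$ of vehicle $i$ consists of inputs $u_i^t(k)$ and the resulting errors $e_i^t(k)$ for $k\ge t$, with zero input from time $t+H$ onward. Write $\hat e_{ij}^t=e_j^{\sigma_{ij}(t)}$ for the plan held from $j$. Plan $t$ minimizes

$$\sum_{k=t}^{t+H-1}\Big(q_{ii}\|e(k)-e_i^{t-1}(k)\|^\alpha+\sum_{j\in\mathcal I_i}q_{ij}\|T_{ij}e(k)-\hat e_{ij}^t(k)\|^\alpha+r_iu(k)^2\Big)\tag{$\mathcal O_i$}$$

over trajectories that start at $\tilde x_i(t)$, have inputs in $\mathcal U_i$, and satisfy

$$e(t+H)=\frac1{|\mathcal I_{i,\rm pre}|}\sum_{j\in\mathcal I_{i,\rm pre}}T_{ji}\hat e_{ij}^t(t+H),\qquad a(t+H)=0.$$

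The *norm cost* has $\alpha=1$ and any norm. The *quadratic cost* has $\alpha=2$ and the Euclidean norm.

**Algorithm 1.** Plan $0$ is the zero-input response from $x_i(1)$. At each time $t=1,2,\dots$, every follower solves $(\mathcal O_i)$, transmits its new plan, and applies $u_i^t(t)$.

## IV. STABILITY ANALYSIS

### A. Terminal Constraint Analysis

Call plan $t$ *settled* if its state error vanishes from time $t+H$ onward. The first part of the next lemma adapts [1, Theorem 1].

**Lemma 1.** There is a time $t_0$, depending only on the topology, $H$ and $\sigma$, with the following property. If the problems are feasible for $t<t_0$, then they are always feasible, and all plans numbered at least $t_0-H$ or held at times $t\ge t_0$ are settled. In the lossless case one may take $t_0=N+H$.

If the initial errors have sufficiently small size $\epsilon$, the problems are feasible for $t<t_0$, and their solutions are $O(\epsilon)$ on their horizons.

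*Proof.* The leader's plans are settled. A follower holding only settled plans from $\mathcal I_{i,\rm pre}$ has terminal target zero, so its new plan is settled. Order the followers so that $\mathcal I_{i,\rm pre}$ precedes $i$. Since $\sigma_{ij}(t)\to\infty$, induction along this order shows that eventually all new plans, and then all held plans, are settled. Without losses, the $n$th follower is settled from time $n$. For $t\ge t_0$, plan $t-1$ is feasible at time $t$.

For the last claim, use induction on $t$. If the data are $O(\epsilon)$, controllability in three steps gives an input of size $O(\epsilon)$ that meets the terminal constraint. It is feasible for small $\epsilon$ and costs $O(\epsilon^\alpha)$. The $q_{ii}$ term and the terminal constraint then bound the optimal position errors, and hence the inputs, by $O(\epsilon)$. ∎

A *run* is a closed-loop solution whose problems are feasible for $t<t_0$. This start-up feasibility is also needed in [1]. It is automatic if every $\mathcal U_i=\mathbb R$.

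For $t>t_0-H$, define the *revisions*

$$\Delta u_i^t=u_i^t-u_i^{t-1},\qquad \Delta e_i^t=e_i^t-e_i^{t-1}$$

on $k\ge t$, and extend them by zero to $k<t$. A revision is a trajectory of (2) from zero state to zero state, supported in $[t,t+H-1]$. Since plan $t-H$ vanishes from time $t$ onward,

$$e_i^s(k)=\sum_{l=t-H+1}^{s}\Delta e_i^l(k)\qquad(k\ge t\ge t_0,\quad t-H\le s\le t).\tag{4}$$

The same holds for inputs and state errors. Older held plans also vanish on $k\ge t$. We may therefore replace $\sigma_{ij}(t)$ by $\max\{\sigma_{ij}(t),t-H\}$ for $t\ge t_0$.

Below, $C$ and $c$ denote positive constants that may depend on the platoon and controller, but not on the run, on $\sigma$, or on time. Put

$$Z_i(t)=\sum_{l=t-H+1}^{t-1}\|\Delta u_i^l\|_2,\qquad Z(t)=\sum_{i=1}^NZ_i(t).$$

By (4), the state errors and all problem data at time $t\ge t_0$ are bounded by $CZ(t)$.

The platoon is *asymptotically stable* if, for all $R,\varepsilon>0$, there are $\varepsilon'>0$ and $n$ with the following property. For every $\sigma$, every run and all $t_2\ge t_1\ge t_0$, we have $Z(t_2)<\varepsilon$ whenever either

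- $Z(t_1)\le\varepsilon'$, or
- $Z(t_1)\le R$ and $t_2-t_1\ge n$.

It is *exponentially stable* if $Z(t_2)\le C\lambda^{t_2-t_1}Z(t_1)$ always holds for some fixed $\lambda<1$. With Lemma 1, either property gives Lyapunov stability from the initial time and $\tilde x_i(t)\to0$ on every run.

### B. Analysis of the Local Cost Function

Sections IV-B to IV-D concern the norm cost. Write $|f|_t=\sum_{k\ge t}\|f(k)\|$ and $m_i(t)=|\Delta e_i^t|_t$. The input and output of a revision determine each other linearly, so

$$c\|\Delta u_i^t\|_2\le m_i(t)\le C\|\Delta u_i^t\|_2.\tag{5}$$

The next theorem bounds in two ways how much a vehicle can gain by tracking a neighbor. The bound through the neighbor's revisions extends the triangle-inequality argument of [1], [4] to lossy links. The other bound uses the vehicle's own revisions.

**Theorem 1.** Let $t_0\le t_1\le t_2$ and $X_i=\sum_{t=t_1}^{t_2}m_i(t)$, with $X_0=Z_0=0$. For all positive weights,

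$$q_{ii}X_i+r_i\sum_{t=t_1}^{t_2}\|\Delta u_i^t\|_2^2\le CZ_i(t_1)^2+\sum_{j\in\mathcal I_i}q_{ij}\min\big\{\kappa_{ij}X_i,\ X_j+CZ_i(t_1)+CZ_j(t_1)\big\}.\tag{6}$$

*Proof.* Define

$$E_i(t)=\sum_{k\ge t}u_i^{t-1}(k)^2,\qquad W_{ij}(t)=|T_{ij}e_i^{t-1}-\hat e_{ij}^t|_t,\qquad g_{ij}(t)=W_{ij}(t)-|T_{ij}e_i^t-\hat e_{ij}^t|_t.$$

The objective is $r_i\|u\|_2^2$ plus a convex function. Hence the feasible plan $t-1$ costs at least $r_i\|\Delta u_i^t\|_2^2$ more than the minimizer. Dropping the cost of the applied input gives

$$q_{ii}m_i(t)+r_i\|\Delta u_i^t\|_2^2+r_iE_i(t+1)\le r_iE_i(t)+\sum_{j\in\mathcal I_i}q_{ij}g_{ij}(t).\tag{7}$$

The triangle inequality gives both $g_{ij}(t)\le\kappa_{ij}m_i(t)$ and

$$W_{ij}(t+1)\le W_{ij}(t)-g_{ij}(t)+\sum_{l=\sigma_{ij}(t)+1}^{\sigma_{ij}(t+1)}m_j(l).$$

The first bound sums to $\sum_tg_{ij}(t)\le\kappa_{ij}X_i$. In the second, each revision of $j$ is counted at most once because $\sigma_{ij}$ is nondecreasing. Thus, using (4),

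$$\sum_{t=t_1}^{t_2}g_{ij}(t)\le W_{ij}(t_1)+\sum_{l=t_1-H+1}^{t_2}m_j(l)\le X_j+CZ_i(t_1)+CZ_j(t_1).$$

Now sum (7) and use $E_i(t_1)\le Z_i(t_1)^2$. ∎

**Lemma 2.** For all positive weights there are $C_0\ge1$ and $\lambda_0\in(0,1)$ such that

$$Z(t_2)\le C_0\lambda_0^{t_2-t_1}Z(t_1)+C_0\qquad(t_2\ge t_1\ge t_0).$$

*Proof.* Since $g_{ij}(t)\le C\|\Delta u_i^t\|_2$, inequality (7) implies

$$E_i(t+1)+\tfrac12\|\Delta u_i^t\|_2^2\le E_i(t)+C.$$

Let $V_i(t)=E_i(t)+\frac12\sum_{l=t-H+1}^{t-1}\|\Delta u_i^l\|_2^2$. By (4) and Cauchy–Schwarz, $V_i$ is comparable to $Z_i^2$, and $E_i\le\frac{2H}{2H+1}V_i$. Applying the displayed inequality once, and then $H-1$ times, gives

$$V_i(t+1)\le V_i(t)+C,\qquad V_i(t+H-1)\le\tfrac{2H}{2H+1}V_i(t)+C.$$

Iterating proves the claim. ∎

### C. A Weaker Sufficient Condition for Platoon Stability

For $z\in\mathbb R^N_{\ge0}$, define

$$F_i(z)=\sum_{j\in\mathcal R_i}q_{ij}\min\{\kappa_{ij}z_i,\,z_j\},\qquad \rho=\sup_{z\ge0,\ z\ne0}\ \min_{i:\,z_i>0}\frac{F_i(z)}{q_{ii}z_i}.\tag{8}$$

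This is a Collatz–Wielandt formula for a monotone gain map, of the kind used in network small-gain theory [10]. To handle the boundary case $\rho=1$, we use a classical theorem of the alternative.

**Lemma 3 ([11]).** Let $f_1,\dots,f_n$ be real convex functions on a nonempty convex set. If they are never all negative at one point, then there is a nonzero $\mu\ge0$ such that $\sum_i\mu_if_i\ge0$ on the whole set.

**Theorem 2.** Under Assumption 1 and with the norm cost, the platoon is

(a) asymptotically stable if $\rho\le1$;

(b) exponentially stable if $\rho<1$.

*Proof of (a).* Call a sequence of revisions, together with nondecreasing indices $\sigma_{ij}(t)\in[t-H,t-1]$, a *relaxed solution* if it satisfies (7) with plans defined by (4). The proof of Theorem 1 applies to relaxed solutions. Inequality (7) is also preserved under pointwise limits.

We first show that every bounded relaxed solution defined for all $t\in\mathbb Z$ is zero. Suppose that the set $S$ of followers with a nonzero revision is nonempty. Consider the convex functions $q_{ii}z_i-F_i(z)$, $i\in S$, on the nonnegative vectors supported in $S$. They are never all negative, because $\rho\le1$. Lemma 3 gives $\mu\ge0$, with nonempty support $B\subseteq S$, such that on these vectors

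$$\sum_{i\in B}\mu_iF_i(z)\le\sum_{i\in B}\mu_iq_{ii}z_i.$$

Fix $t_1\le t_2$. Set $z_i=X_i$ on $B$ and $z_j=0$ outside $S$. For $j\in S\setminus B$, take $z_j$ larger than every $\kappa_{ij}X_i$. For $i\in B$, each minimum in (6) is then at most

$$\min\{\kappa_{ij}z_i,z_j\}+C\sum_{l\in B}Z_l(t_1).$$

To see this, use the first entry of the minimum when $j\in S\setminus B$, and use $X_j=Z_j=0$ when $j\notin S$. Multiplying (6) by $\mu_i$ and summing cancels the terms in $X$:

$$\sum_{i\in B}\mu_ir_i\sum_{t=t_1}^{t_2}\|\Delta u_i^t\|_2^2\le C\sum_{i\in B}\big(Z_i(t_1)+Z_i(t_1)^2\big).$$

The right side is bounded, so the revisions of the vehicles in $B$ are square summable over $\mathbb Z$. The right side therefore tends to zero as $t_1\to-\infty$. All these revisions vanish, contradicting $B\subseteq S$.

Now suppose asymptotic stability fails. Then there is a sequence of runs and times with $Z(t_1)$ bounded and $Z(t_2)\ge\varepsilon$, along which either $t_2-t_1\to\infty$ or $Z(t_1)\to0$. Shift time so that $t_2=0$. Lemma 2 bounds the revisions, and each $\sigma_{ij}(t)$ has finitely many possible values. A diagonal subsequence therefore converges pointwise.

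If $t_1\to-\infty$ along a subsequence, the limit is a bounded relaxed solution on $\mathbb Z$. Otherwise we may take $t_1$ constant, and the limit has $Z(t_1)=0$. We extend it to earlier times by zero revisions and $\sigma_{ij}(t)=t-H$. In both cases $Z(0)\ge\varepsilon$, which contradicts the first step.

*Proof of (b).* The function $\max_i(q_{ii}z_i-F_i(z))$ is continuous and positively homogeneous. Since $\rho<1$, it is positive on the unit simplex, and so it is at least $c\sum_iz_i$. Apply this to $z=X$ in (6), let $t_2\to\infty$, and use (5). We obtain

$$\sum_{t\ge t_1}Z(t)\le C\big(Z(t_1)+Z(t_1)^2\big)\qquad\text{for all }t_1\ge t_0.$$

Fix $t_1$, and let $t'\ge t_1$ be the first time with $\lambda_0^{t'-t_1}Z(t_1)\le1$. Lemma 2 gives

$$Z(t)\le(2C_0/\lambda_0)\lambda_0^{t-t_1}Z(t_1)\qquad(t_1\le t\le t'),$$

and $Z(t)\le2C_0$ for $t\ge t'$. Hence $\sum_{s\ge t}Z(s)\le C_1Z(t)$ for $t\ge t'$, with a constant $C_1>1$. These tail sums shrink by a factor $1-1/C_1$ at each step, so

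$$Z(t)\le C_1(1-1/C_1)^{t-t'}Z(t')\qquad(t\ge t').$$

Combining the two estimates proves (b). ∎

**Lemma 4.** Let $G$ be the $N\times N$ matrix with entries $q_{ij}/q_{ii}$ for $j\in\mathcal R_i$ and zeros elsewhere. Let $\operatorname{spr}G$ be its spectral radius.

(a) $\rho\le\operatorname{spr}G\le\max_i q_{ii}^{-1}\sum_{j\in\mathcal S_i}q_{ji}$.

(b) For any ordering $\prec$ of the followers, $\rho\le\max_iq_{ii}^{-1}\sum_{j\in\mathcal R_i,\ j\succ i}\kappa_{ij}q_{ij}$. In particular, $\rho=0$ on acyclic topologies.

(c) For CDH,

$$\rho=\max_{\emptyset\ne S\subseteq\{1,\dots,N\}}\ \min_{i\in S}\ \frac1{q_{ii}}\sum_{j\in\mathcal R_i\cap S}q_{ij}.\tag{9}$$

*Proof.* If the minimum in (8) equals $s$, then $Gz\ge sz$, so $\operatorname{spr}G\ge s$. Conjugating $G$ by $\operatorname{diag}(q_{ii})$ gives a matrix with the column sums in (a). For (b), evaluate the ratio in (8) at the first index in the support of $z$. For (c), $\kappa_{ij}=1$, so replacing $z$ by the indicator of its support decreases none of the ratios. ∎

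**Remark 1.** By (a), Theorem 2 contains [1, Theorem 4]. By (b), it also suffices that $q_{ii}\ge\sum_{j\in\mathcal R_i,\,j>i}\kappa_{ij}q_{ij}$ for every $i$, with no restriction on the weights of preceding vehicles. The gain is not merely a rescaling of the local costs, which leaves $G$ unchanged. For example, a BD platoon with $N\ge2$, $q_{ii}=1$ and $q_{i,i+1}=1/(2\kappa_{i,i+1})$ has $\rho\le1/2$, while $\operatorname{spr}G\to\infty$ as the weights $q_{i,i-1}$ grow.

**Remark 2.** Call a nonempty set $S$ of followers *cohesive* if $\sum_{j\in\mathcal R_i\cap S}q_{ij}>q_{ii}$ for all $i\in S$. The name is borrowed from analogous notions in contagion and weighted-median dynamics [12], [13]. For CDH, $\rho\le1$ says that no cohesive set exists. This can be tested by greedy deletion, as in [14]. Repeatedly remove a follower whose $q_{ii}$ is at least its total weight on the other remaining followers. The condition holds exactly when all followers are removed.

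### D. Finite-Time Convergence

Nonsmooth costs can produce deadbeat behavior in centralized MPC [15]. Here this behavior survives the coupling between vehicles.

**Theorem 3.** Use the norm cost, set $T_{ii}=I$, and suppose that every follower satisfies

$$\sum_{j\in\mathcal I_i\cup\{i\}}q_{ij}\Big(\|T_{ij}(\Delta t,-1)\|-\|T_{ij}(0,1)\|\Big)>0.\tag{10}$$

This holds for all positive weights under CDH with an $\ell_p$ norm, $1\le p<\infty$. Then there is $\varepsilon>0$ such that, if $t_1\ge t_0$ and $Z(t_1)\le\varepsilon$, all state errors vanish from time $t_1+H-1$ onward. If also $\rho\le1$, every run reaches the formation in finite time.

*Proof.* Put $K=t_1+H-1$. By (5), (7) and $g_{ij}\le W_{ij}$, we have $Z(t+1)\le CZ(t)$ whenever $Z(t)\le1$. For small $\varepsilon$, plans $t_1,\dots,K$ therefore have inputs of size $O(\varepsilon)$, interior to $\mathcal U_i$.

Plans $t_1-H,\dots,t_1-1$ vanish from time $K$ onward. Suppose that plan $t\in[t_1,K]$ of vehicle $i$ is the first that does not. Let $k\ge K$ be the last time at which its position error $\zeta$ is nonzero. The plan is settled, so $k\le t+H-1$. Its first three positions agree with plan $t-1$, so $k\ge t+3$.

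Replace this one position error by $(1-s)\zeta$, with $s>0$ small. The initial and terminal states are unchanged, so the plan remains feasible. Only the outputs at times $k$ and $k-1$ change.

At time $k$, all comparison plans vanish and $e(k)=(\zeta/\Delta t)(\Delta t,-1)$. At time $k-1$, the output changes by $-(s\zeta/\Delta t)(0,1)$. By (10), the norm terms decrease in total by at least $cs|\zeta|$. The input cost increases by at most $C\varepsilon s|\zeta|+O(s^2)$. This contradicts optimality when $\varepsilon$ is small.

Thus the state errors and data vanish at time $K$, and the zero plan is optimal thereafter. The last claim follows from Theorem 2(a). ∎

### E. A Sufficient Condition for the Quadratic Cost

Let $\mathcal C_i$ be the strongly connected component of $i$ in the graph of followers. Choose $D\ge0$ such that $\sigma_{ij}(t)\ge t-1-D$ for $t\ge t_0$. Lossless communication allows $D=0$. By the replacement after (4), arbitrary losses allow $D=H-1$.

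Given numbers $\mu_i>0$, put $w_{ij}=\mu_iq_{ij}$, with $w_{ij}=0$ for absent links, and define

$$\Lambda_{ij}=H\kappa_{ij}|w_{ij}-w_{ji}|+\big(H\Delta t\,|h_{ij}|+2D\kappa_{ij}\big)\min\{w_{ij},w_{ji}\}.$$

This is symmetric, since $\kappa_{ij}=\kappa_{ji}$ for the Euclidean norm.

**Theorem 4.** Under Assumption 1 and with the quadratic cost, the platoon is exponentially stable, uniformly over all $\sigma$ that allow the given $D$, if some $\mu>0$ satisfies

$$2\mu_iq_{ii}\ge\sum_{j\in\mathcal C_i\setminus\{i\}}\Lambda_{ij}\qquad\text{for every follower }i.\tag{11}$$

*Proof.* Fix $t_0\le t_1\le t_2$. Sums over $t$ below run from $t_1-H+1$ to $t_2$, and inner products are those of $\ell_2(\mathbb Z)$. Redefine $e_i^t=\sum_{l=t_1-H+1}^t\Delta e_i^l$ on all of $\mathbb Z$, and redefine $u_i^t$ likewise. By (4), this changes nothing in the problems solved at times $t\ge t_1$. For $t<t_1$, set $\hat e_{ij}^t=e_j^{t-1}$.

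For $t\ge t_1$, first-order optimality in the direction of plan $t-1$ gives

$$q_{ii}\|\Delta e_i^t\|_2^2+r_i\langle u_i^t,\Delta u_i^t\rangle+\sum_{j\in\mathcal I_i}q_{ij}\langle T_{ij}e_i^t-\hat e_{ij}^t,\,T_{ij}\Delta e_i^t\rangle\le0.$$

For $t<t_1$, the left side is at most $CZ(t_1)^2$. Define

$$Y_i^2=\sum_t\|\Delta e_i^t\|_2^2,\qquad \Gamma_{ij}=\sum_t\langle T_{ij}e_i^t-\hat e_{ij}^t,\,T_{ij}\Delta e_i^t\rangle,$$

with $Y_0=0$. Any sequence $f^t$ starting from zero satisfies

$$2\sum_t\langle f^t,f^t-f^{t-1}\rangle=\|f^{t_2}\|_2^2+\sum_t\|f^t-f^{t-1}\|_2^2.\tag{12}$$

Apply this to $u_i^t$ and use $\|\Delta u_i^t\|_2\ge c\|\Delta e_i^t\|_2$. We obtain

$$(q_{ii}+c)Y_i^2+\sum_{j\in\mathcal I_i}q_{ij}\Gamma_{ij}\le CZ(t_1)^2.\tag{13}$$

*A single link.* By (12), $\sum_t\langle T_{ij}e_i^t,T_{ij}\Delta e_i^t\rangle\ge0$. Expand $\hat e_{ij}^t$ into revisions. Revisions made at least $H$ steps apart have disjoint supports, so Cauchy–Schwarz at each remaining lag gives

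$$\Gamma_{ij}\ge-H\kappa_{ij}Y_iY_j.\tag{14}$$

*Two opposite links.* These nearly form a potential game in the sense of [16]. Label the vehicles so that $h=h_{ij}\ge0$. Let $f=(p,v)$ and $g=(p',v')$ be finite sums of revisions. Summing the increments of $pp'$ over $\mathbb Z$ gives

$$\langle p,v'\rangle+\langle v,p'\rangle=-\Delta t\langle v,v'\rangle.$$

Consequently,

$$\langle f,T_{ji}g\rangle=\langle T_{ij}f,g\rangle+h\Delta t\langle v,v'\rangle,\qquad \|T_{ji}g\|_2^2=\|g\|_2^2+h(h+\Delta t)\|v'\|_2^2.$$

The second identity shows that

$$\Pi(f,g):=\|T_{ij}f\|_2^2+\|T_{ji}g\|_2^2-2\langle T_{ij}f,g\rangle\ge\|T_{ij}f-g\|_2^2\ge0.$$

Suppose first that the held plans are $e_j^{t-1}$ and $e_i^{t-1}$. Use the first identity and (12), and telescope $\langle T_{ij}e_i^t,e_j^t\rangle$. Writing $v_i^t$ for the velocity component of $e_i^t$, we find

$$\Gamma_{ij}+\Gamma_{ji}=\tfrac12\Pi(e_i^{t_2},e_j^{t_2})+\tfrac12\sum_t\Pi(\Delta e_i^t,-\Delta e_j^t)-h\Delta t\sum_t\langle v_i^{t-1},\Delta v_j^t\rangle.$$

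The last sum is at most $HY_iY_j$ in absolute value, as in (14). In general, a held plan differs from plan $t-1$ only by revisions at lags $1,\dots,D$. This changes each $\Gamma$ by at most $D\kappa_{ij}Y_iY_j$. Hence

$$\Gamma_{ij}+\Gamma_{ji}\ge-\big(H\Delta t\,|h_{ij}|+2D\kappa_{ij}\big)Y_iY_j.\tag{15}$$

*Summation.* Apply (15) to the common weight $\min\{w_{ij},w_{ji}\}$ and (14) to the excess. This gives

$$w_{ij}\Gamma_{ij}+w_{ji}\Gamma_{ji}\ge-\tfrac12\Lambda_{ij}(Y_i^2+Y_j^2).$$

Multiply (13) by $\mu_i$ and sum over a component $\mathcal C$. Use (11) inside $\mathcal C$ and (14) on the links entering it:

$$c\sum_{i\in\mathcal C}Y_i^2\le CZ(t_1)^2+C\sum_{i\in\mathcal C}\ \sum_{j\in\mathcal R_i\setminus\mathcal C}Y_iY_j.$$

The components form an acyclic graph, so induction gives $Y_i\le CZ(t_1)$ for every $i$. Letting $t_2\to\infty$ yields $\sum_{t\ge t_1}Z(t)^2\le CZ(t_1)^2$. These tail sums decay geometrically, as in Theorem 2(b). ∎

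**Remark 3.** The right side of (11) does not involve $q_{ii}$, so the condition can be met on every topology. It holds for all positive weights in two cases:

- The topology is acyclic, with any affine spacing policy and any losses allowed by Assumption 1.
- The topology is BD, with CDH and lossless links. Here one chooses $\mu_{i+1}q_{i+1,i}=\mu_iq_{i,i+1}$. Additional links from the leader are allowed.

## V. EXAMPLES

### A. The Weights Simulated in [1]

The BD simulations in [1] use $q_{ii}=1$, $q_{i,i\pm1}=1/2$ for $i<N$, and $q_{N,N-1}=1$. These weights violate (1) at $i=N-1$, where its right side is $3/2$. However, $G$ is irreducible, its first row sums to $1/2$, and its other rows sum to $1$. Thus $\rho\le\operatorname{spr}G<1$, and Theorem 2 gives exponential stability.

For the quadratic cost, those simulations have $H=60$, $\Delta t=0.1$, $|h_{i,i\pm1}|\le0.2$ and $D=0$. Take $\mu_i=1$ for $i<N$ and $\mu_N=1/2$. Then $\Lambda_{i,i\pm1}\le0.6$, so (11) holds. The PF simulations are acyclic. Every controller simulated in [1] is therefore exponentially stable behind a constant-speed leader.

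### B. Optimality of the Threshold

**Theorem 5.** For every $\theta\in(0,1)$ there is a lossless CTH platoon in the setting of [1], with a weighted $\ell_1$ norm cost, such that

$$q_{ii}=\theta\sum_{j\in\mathcal S_i}q_{ji}\ \text{ for all }i,\qquad\rho=1/\theta,$$

and some runs with arbitrarily small initial errors do not converge. The parameters $\Delta t$, $\tau_i\ne\Delta t$, $r_i$ and $\mathcal U_i$ may be chosen freely.

*Proof.* Fix $\eta_0\in(\frac{1+\theta}2,1)$ and consider the equation

$$(2\eta-1)^{-n}-\eta^{-n}=1+n\eta.\tag{16}$$

For a large even $n$, the left side exceeds the right at $\eta_0$. The reverse holds at $\eta=1$. Choose a solution $\eta\in(\eta_0,1)$. Put $\beta=1-\eta$ and $M=n\eta$, and choose $0<\gamma<(2\eta-1-\theta)/7$.

Take $N=n+1$, $H=5$, $h_i=i\eta\Delta t$ and $\|(p,v)\|=|p|+\gamma\Delta t|v|$. Use the PF topology with one extra link $N\to1$, and the weights

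$$q_{ii}=\theta,\qquad q_{10}=\gamma,\qquad q_{1N}=1,\qquad q_{i,i-1}=1\quad(i\ge2).$$

Lemma 4(a) and the choice $z=(1,\dots,1)$ in (8) give $\rho=1/\theta$.

Start all vehicles except $N$ with zero error. Start vehicle $N$ so that its zero-input position errors at times $3,4,5$ are $\epsilon,0,0$, with $\epsilon>0$. This is possible because its state matrix is invertible. Vehicle $N$ enters no other vehicle's terminal constraint, so all terminal targets are zero.

*The closed loop.* At time $t$, each vehicle has two free variables, its position errors $\phi,\psi$ at times $t+3,t+4$. Denote their values in plan $t$ by $\phi_i(t),\psi_i(t)$, and mark values at $t-1$ with a superscript minus. For $i\ge2$, the nonconstant position entries of the tracking term are

$$\beta\phi_i^-+\eta\phi-\phi_{i-1}^-,\qquad \beta\phi+\eta\psi-\psi_{i-1}^-,\qquad\beta\psi.$$

For the link $N\to1$, they are

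$$(1+M)\phi_1^--M\phi-\phi_N^-,\qquad(1+M)\phi-M\psi-\psi_N^-,\qquad(1+M)\psi.$$

Consider the candidate that makes the first two entries zero when $i\ge2$, and the last two zero when $i=1$. Displace $(\phi,\psi)$ from it by a vector of $\ell_1$ length $s$. The cost changes as follows:

- The sum of the absolute values of the three entries grows by at least $(2\eta-1)s$ for $i\ge2$, and by at least $s$ for $i=1$.
- The position part of the $q_{ii}$ term falls by at most $\theta s$.
- All velocity terms and the leader term together fall by at most $7\gamma s$.
- The input cost falls by at most $C\|u\|_2s$, where $u$ is the candidate's input.

Hence the candidate is feasible and optimal as long as its position errors are small enough.

Write $\phi_i(t)=(-1)^{t+i+1}\Phi_i(t)$ and $\psi_i(t)=(-1)^{t+i}\Psi_i(t)$. Since $N$ is odd, the candidates satisfy

$$\begin{aligned}(1+M)\Phi_1(t)&=\Psi_N(t-1),&\Psi_1(t)&=0,\\ \eta\Phi_i(t)&=\Phi_{i-1}(t-1)+\beta\Phi_i(t-1),\quad&\eta\Psi_i(t)&=\Psi_{i-1}(t-1)+\beta\Phi_i(t)\quad(i\ge2).\end{aligned}\tag{17}$$

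Initially $\Phi_N(0)=\epsilon$, and all other entries vanish. This recursion has nonnegative coefficients. By (16), it has the nonnegative fixed point

$$\bar\Phi_i=(2\eta-1)^{1-i},\qquad\bar\Psi_i=\bar\Phi_i-\eta^{1-i}.$$

Its solution therefore stays between $0$ and $\epsilon(\bar\Phi,\bar\Psi)$. For small $\epsilon$, (17) describes the closed loop for all time.

*Nonconvergence.* The value $\phi_i(t)$ is the actual position error at time $t+3$. If these errors tended to zero, so would $\Psi$, by (17). A trajectory of a linear map that tends to zero is summable. Let hats denote sums over $t\ge1$. Then $\hat\Psi_1=0$ and, for $i\ge2$,

$$(2\eta-1)\hat\Phi_i=\hat\Phi_{i-1}+\beta\epsilon\,\mathbf 1_{\{i=N\}},\qquad\eta\hat\Psi_i=\hat\Psi_{i-1}+\beta\hat\Phi_i.$$

These equations give $\hat\Psi_N>\bar\Psi_N\hat\Phi_1=(1+M)\hat\Phi_1$. The first equation of (17) gives $\hat\Psi_N=(1+M)\hat\Phi_1$, a contradiction. ∎

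### C. Necessity for Constant Distance Spacing

For CDH, the condition is exact for each choice of weights if the guarantee must hold for all agent dynamics. In this subsection only, replace the vehicles by arbitrary single-input linear systems with states $\tilde x_i$. Their outputs $e_i$ are linear in the state and lie in a common finite-dimensional normed space. Keep the norm cost, with $T_{ij}=I$, $e_0=0$ and terminal constraint $\tilde x_i(t+H)=0$.

**Theorem 6.** Fix the topology and weights. Every run converges to zero, for all such systems, norms and horizons, if and only if the number in (9) satisfies $\rho\le1$.

*Proof.* The proof of Theorem 2(a) uses the dynamics only through linearity, (4) and the upper bound in (5). This gives sufficiency.

Suppose $\rho>1$, and use lossless links. Let $S$ be the union of all cohesive sets. It is cohesive and has at least two elements. By maximality, each follower $i\notin S$ has $\sum_{j\in\mathcal R_i\cap S}q_{ij}\le q_{ii}$. Start these followers at zero. The triangle inequality shows that their zero plans remain optimal.

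Use the maximum norm, with one coordinate for each ordered pair of distinct elements of $S$ and one extra coordinate. Define vectors $\xi_i,o_i$ for $i\in S$ as follows. In coordinate $(i,j)$, set

$$o_i=3,\qquad o_j=-3,\qquad \xi_{\min(i,j)}=1,\qquad \xi_{\max(i,j)}=-1,$$

and set all other vectors to zero. In the extra coordinate, set every $o_i=6$ and every $\xi_i=0$. For distinct $i,j\in S$ and $|s|\le1$,

$$\|\xi_i\|=1,\qquad\|(1+2s)\xi_i\pm o_i\|=6,\qquad\|(1+2s)\xi_i+\xi_j\pm(o_i-o_j)\|=6+2|s|.\tag{18}$$

Put $P_i(l)=\xi_i+(-1)^lo_i$ for $1\le l<H$, and $P_i(H)=0$. Let the state of agent $i\in S$ consist of its last $H-1$ inputs, with output

$$e_i(t)=\sum_{l=1}^{H-1}\big(P_i(l)+P_i(l+1)\big)u_i(t-l).$$

The terminal constraint forces every planned input after the first to vanish. Thus plan $t-1$ is the zero-input response at time $t$.

Suppose $u_i(t-l)=(-1)^l\epsilon$ for all $i\in S$ and $1\le l<H$, with $|\epsilon|$ small and nonzero. Telescoping gives $e_i^{t-1}(t+l)=-\epsilon P_i(l+1)$. Choosing $u_i(t)=\epsilon(1+s)$ gives

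$$e(t+l)=\epsilon\big((1+2s)\xi_i+(-1)^lo_i\big)\qquad(1\le l\le H-2).$$

By (18), for $|s|\le1$, each of these $H-2$ stages costs a constant plus

$$2|\epsilon|\Big(q_{ii}s+|s|\sum_{j\in\mathcal R_i\cap S}q_{ij}\Big)\ge c|\epsilon||s|.$$

The last stage and the input cost fall by at most $C|\epsilon||s|$, where $c$ and $C$ do not depend on $H$. For large $H$, the point $s=0$ is therefore a strict local minimizer, and hence the global minimizer by convexity. The hypothesis then holds at time $t+1$ with $-\epsilon$ in place of $\epsilon$. This is a nonzero orbit of period two. ∎

**Remark 4.** Theorems 5 and 6 are worst-case statements. They do not say that every vehicle platoon with $\rho>1$ fails to converge. Indeed, the local conclusion of Theorem 3 holds regardless of $\rho$.

## VI. CONCLUSIONS

For a constant-speed leader and a feasible start-up, the norm-cost algorithm of [1] is asymptotically stable when $\rho\le1$ and exponentially stable when $\rho<1$. These guarantees survive all delays and losses allowed by Assumption 1, and the threshold cannot be raised. The quadratic version is exponentially stable under condition (11).

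Several questions remain. We do not know whether the factor $H$ in (11) is necessary. Our constants may depend on $N$, so the results do not establish string stability. With bounded inputs, start-up feasibility is proved only for small initial errors.

## REFERENCES

[1] M. H. Shaham and T. Padır, "Distributed model predictive control for heterogeneous platoons with affine spacing policies and arbitrary communication topologies," arXiv:2404.12441, 2024.

[2] W. B. Dunbar and R. M. Murray, "Distributed receding horizon control for multi-vehicle formation stabilization," *Automatica*, vol. 42, 2006.

[3] W. B. Dunbar and D. S. Caveney, "Distributed receding horizon control of vehicle platoons: Stability and string stability," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] Y. Zheng, S. E. Li, K. Li, F. Borrelli, and J. K. Hedrick, "Distributed model predictive control for heterogeneous vehicle platoons under unidirectional topologies," *IEEE Trans. Control Syst. Technol.*, vol. 25, 2017.

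[5] Y. Bian, C. Du, M. Hu, and H. Liu, "Distributed model predicted control of multi-agent systems with applications to multi-vehicle cooperation," arXiv:2009.06889, 2020.

[6] K. Li, Y. Bian, S. E. Li, B. Xu, and J. Wang, "Distributed model predictive control of multi-vehicle systems with switching communication topologies," *Transp. Res. Part C*, vol. 118, 2020.

[7] N. Noroozi and M. Sharifi, "Distributed model predictive control via finite-step control Lyapunov functions," arXiv:2608.22382, 2026.

[8] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[9] M. H. Shaham, R. Ranjan, E. Kırda, and T. Padır, "Design and realization of a benchmarking testbed for evaluating autonomous platooning algorithms," arXiv:2402.09233, 2024.

[10] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "An ISS small gain theorem for general networks," *Math. Control Signals Syst.*, vol. 19, 2007.

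[11] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, vol. 8, 1957.

[12] S. Morris, "Contagion," *Rev. Econ. Stud.*, vol. 67, 2000.

[13] W. Mei, F. Bullo, G. Chen, J. Hendrickx, and F. Dörfler, "Rethinking the micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," arXiv:1909.06474, 2019.

[14] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, vol. 30, 1983.

[15] C. V. Rao and J. B. Rawlings, "Linear programming and model predictive control," *J. Process Control*, vol. 10, 2000.

[16] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.
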